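# Unlearning Finite Hypothesis Classes with Limited Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

An unlearning algorithm must answer a deletion request from the deleted points and from whatever the learner has stored. Sekhari et al. (2021) gave memory-efficient algorithms for convex losses and left finite hypothesis classes and non-convex losses open. We determine the optimal trade-off between memory and accuracy in both settings.

Consider $m$ hypotheses, $N$ samples and up to $k$ deletions. For every integer $J\ge1$, we give an exact unlearning algorithm that stores at most $2m^{1/J}$ hypotheses in expectation and loses at most $(Jk+1)/N$ beyond the sampling error. A matching lower bound holds for all learners, even under approximate unlearning. The resulting trade-off is a staircase: with $m^\beta$ bits and $1/\beta$ not an integer, the optimal loss is asymptotically $\lceil 1/\beta\rceil k/N$, including the leading constant. For non-convex Lipschitz losses in dimension $d$, the optimal loss with $B$ bits has order $(k/N)(1+d/\ln(B/d))$.

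The algorithms combine the two primitives that Ye et al. (2026) use for bandit unlearning, noise and rollback. Noise leaves few hypotheses within reach of the winner, and rollback is applied to those alone.

## 1 Introduction

A service that has trained a model on user data may later be asked to remove some of that data from the model (Cao & Yang, 2015; Ginart et al., 2019). Retraining does this perfectly, but it requires keeping the training set. Sekhari et al. (2021) therefore asked how many deletions can be supported from a small stored summary while preserving test performance. They treated convex losses with Lipschitz Hessians by a Newton step, and posed efficient unlearning for finite hypothesis classes and for non-convex losses as open directions.

For a class of $m$ hypotheses, two solutions are immediate. One keeps a score for each hypothesis and subtracts the contribution of the deleted points. Its memory is exponential in the $\log_2m$ bits that describe the model. The other trains with differential privacy and ignores all requests. It stores only the model, but multiplies the cost of each deletion by $(\ln m)/\varepsilon$. To our knowledge, the best accuracy between these two memory sizes was unknown.

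Our starting point is the work of Ye et al. (2026) on offline multi-armed bandits. They unlearn an argmax by acting on its scores, either *rolling back* a score or *perturbing* it with noise calibrated to the request size. Their choice depends on whether the request touches the current winner. They also split a request between the two primitives, and find that this does not improve their bound. In their setting every score can be stored. When that is impossible, two questions arise: (1) Can noise substitute for memory? (2) If so, at what exchange rate?

**Table 1.** Cost of unlearning beyond the sampling error, capped at 1. The theorems give the parameter ranges.

| Setting | Memory in bits | Cost | Source |
|---|---|---|---|
| $m$ hypotheses, rollback | $\tilde O(m)$ | $O(k/N)$ | known |
| $m$ hypotheses, noise | $\lceil\log_2 m\rceil$ | $O\big(\frac{k\ln m}{\varepsilon N}\big)$ | known |
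| $m$ hypotheses | $m^\beta$ | $(\lceil1/\beta\rceil+o(1))\frac kN$ | Theorem 3.5 |
| $m$ hypotheses | $M\log_2m$ | $\Theta\big(\frac kN(1+\frac{\ln m}{\varepsilon+\ln M})\big)$ | Theorem 3.6 |
| Data-independent requests | $m^\beta$ | $(\lceil1/\beta\rceil-1+o(1))\frac kN$ | Theorem 3.8 |
| Non-convex Lipschitz | $Md$ | $\Theta\big(\frac kN(1+\frac d{\ln M})\big)$ | Theorem 3.10 |

**Our contributions.**

*Algorithms.* We combine noise and rollback across hypotheses. The learner adds a random multiple of $k$ to every score and remembers only the hypotheses that $k$ deletions could turn into the winner. Rollback on this shortlist reproduces retraining exactly.

*Lower bounds.* We show that no learning-unlearning pair does better. The bound allows an arbitrary learner, an arbitrary encoding of the memory and approximate unlearning. For polynomial memory it matches the leading constant.

*Non-convex losses.* A multiscale version of the algorithm is optimal up to constants for Lipschitz losses. With memory polynomial in $d$, the deletion capacity at small constant error is $O(N\ln d/d)$. The polynomial advantage over differential privacy that Sekhari et al. found for convex losses therefore disappears without convexity.

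### 1.1 Related Work

**Accuracy of unlearning.** Huang & Canonne (2023) study deletion capacity for convex losses without side information. Regehr et al. (2026) obtain nearly optimal rates for smooth strongly convex losses. Their lower bound makes several instances share one retained dataset. We use that device too, and it accounts for the one step of our staircase that survives unlimited memory. Bermudez et al. (2026) unlearn Gibbs algorithms exactly by reweighting the Gibbs measure, which for a finite class has $m$ entries.

**Memory of unlearning.** Ghazi et al. (2023) and Cherapanamjeri et al. (2025) bound the space needed for empirical risk minimization and realizability testing. Radić et al. (2026) prove memorization bounds that depend on a given learner. These results prescribe an exact task or a learner, whereas we may choose any learner with good test performance. From the first two papers we take the idea of hiding a secret that deletion requests can query. The last step of our proof is the standard bound for the index problem (Kremer et al., 1999).

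**Random shifts.** Comparing a perturbed maximizer with a shifted copy of itself is the stability argument of Kalai & Vempala (2005). Graph algorithms use exponential shifts to leave few near-maximizers (Miller et al., 2015), and also use capped geometric shifts (Linial & Saks, 1993; Forster et al., 2021). Sampling $J$ levels at rate $m^{-1/J}$ appears in the distance oracles of Thorup & Zwick (2005). Our bound on the shortlist size adapts these ideas.

## 2 Preliminaries

### 2.1 Learning with a Finite Class

**Dataset.** We call hypotheses *arms* and write $\mathcal A=[m]$. A data point is identified with its reward vector $z\in[0,1]^m$, where $z(a)$ is one minus the loss of arm $a$. This covers every bounded loss on every class of size $m$. A dataset $D$ is a multiset of $N$ independent draws from an unknown distribution $P$.

**Performance metric.** Let $\mu(a)=\mathbb E_P z(a)$, and let $a^*$ maximize $\mu$. The sub-optimality of arm $a$ is $\mu(a^*)-\mu(a)$. Algorithms must output an arm.

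### 2.2 Unlearning with Limited Memory

The parameters $m$ and $1\le k\le N$ are fixed in advance. A randomized learner maps a dataset of at most $N$ points to a string $T(D)$ in a prefix-free binary code. This string holds everything that is kept, including the learned arm. The learner has *memory $B$* if $\mathbb E|T(D)|\le B$ for every $D$. Given a request $U\subseteq D$, the unlearner outputs $\hat a'=\pi'(U,T(D))$.

**Definition 2.1** ($(\varepsilon,\delta)$-unlearning; Sekhari et al., 2021). The pair is $(\varepsilon,\delta)$-UL if, for every $D$ of size $N$, every $U\subseteq D$ with $|U|\le k$ and every $E\subseteq\mathcal A$,
$$
\Pr[\pi'(U,T(D))\in E]\le e^\varepsilon\Pr[\pi'(\emptyset,T(D\setminus U))\in E]+\delta,
$$
and the same holds with the two probabilities exchanged.

As in the original definition, the reference run sees only $D\setminus U$. We study
$$
\mathrm{SubOpt}(B)=\inf\ \sup_P\ \mathbb E_{D\sim P^N}\max_{U\subseteq D,\ |U|\le k}\mathbb E\big[\mu(a^*)-\mu(\hat a')\mid D,U\big],
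$$
where the infimum is over $(\varepsilon,\delta)$-UL pairs with memory $B$. The accuracy bounds for our algorithms remain valid if $U$ is chosen after seeing the learner's coins.

## 3 Our Results

Section 3.1 gives the algorithm and its guarantees. Section 3.2 gives the lower bound and the resulting trade-off. Section 3.3 treats data-independent requests, hard memory limits and non-convex losses. All proofs are in Appendix A.

**Notation.** The score of arm $a$ on a multiset $D$ is
$$Z_D(a)=\sum_{z\in D}\lfloor Nz(a)\rfloor/N .$$
Scores are additive, and $0\le Z_U(a)\le k$ for every request. Ties in an argmax always go to the smallest index. Let
$$w=\lceil\log_2m\rceil+\lceil\log_2(kN+1)\rceil+1 .$$
This many bits encode an arm, a multiple of $1/N$ in $[0,k]$, and an end-of-list flag.

**Two base algorithms.** *Rollback* stores $Z_D$ and returns the maximizer of $Z_D-Z_U$. The *noise* algorithm draws $a$ with probability proportional to $\exp(\varepsilon Z_D(a)/k)$ and never changes it (McSherry & Talwar, 2007).

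### 3.1 Unlearning Algorithm and Upper Bounds

An arm that trails the winner by more than $k$ cannot win after any request, so it need not be stored. This observation alone saves nothing, since all $m$ arms may be nearly tied. Algorithm 1 spreads them out first.

> **Algorithm 1: Learning with a shortlist**
>
> **Input:** dataset $D$ and an integer $J\ge1$. Set $b=m^{1/J}$.
>
> 1. Draw independent levels $\ell_a\in\{0,\dots,J-1\}$ with $\Pr[\ell_a\ge i]=b^{-i}$ for $0\le i\le J-1$.
> 2. Set $X(a)=Z_D(a)+k\ell_a$ and $\hat a=\arg\max_aX(a)$.
> 3. Let $\mathcal S$ be the set of arms $a$ that would be the argmax if $X(a)$ alone were raised by $k$.
>
> **Store:** the pairs $(a,\Delta_a)$ for $a\in\mathcal S$, where $\Delta_a=X(\hat a)-X(a)$.

> **Algorithm 2: Rollback on the shortlist**
>
> **Input:** request $U$ and the stored pairs.
>
> **Output:** $\hat a'=\arg\max_{a\in\mathcal S}\{-\Delta_a-Z_U(a)\}$.

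**Theorem 3.1.** Algorithms 1 and 2 are $(0,0)$-UL. For every dataset, $\mathbb E|\mathcal S|\le2m^{1/J}$, so the memory is at most $2wm^{1/J}$.

**Theorem 3.2.** For all $\varepsilon,\delta\ge0$, if $B\ge2wm^{1/J}$, then
$$
\mathrm{SubOpt}(B)\le\sqrt{\frac{\ln m}{2N}}+\frac{Jk+1}N .
$$

**Remark 3.3.** A request takes at most $2|U|m^{1/J}$ reward evaluations in expectation. Taking $J=2$ reduces the memory of rollback from $\tilde O(m)$ to $\tilde O(\sqrt m)$ and only doubles the deletion cost. Taking $J=\lceil\log_2m\rceil$ gives exact unlearning with at most four stored arms on average. Since the gaps can be updated in place, the $k$ deletions may also arrive one at a time, in a sequence chosen independently of the learner's coins.

### 3.2 Lower Bounds

The hard instance divides an arm into blocks. In each block the arm chooses one of $L$ options and must supply a tag for that option. A request can make any option the best one in its block, while revealing nothing about its tag. An unlearner that has not stored the tags then gets the block wrong. Definition 2.1 transfers this failure to a single dataset on which it occurs in $J-1$ blocks at once. One further unit of loss comes from evidence that the request erases.

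**Theorem 3.4.** Let $J,h,L,R$ be positive integers, and put $K=J+h-2$. Suppose that $R(LR)^K\le m$ and $0<p\le\frac1{2(K+1)}$. Then
$$
\mathrm{SubOpt}(B)\ge Jp\,\big(1-2(K+1)p\big)(1-\eta),
$$
where
$$
\eta=e^{2\varepsilon}\Big(\frac B{hL}+\frac2R\Big)+(1+e^\varepsilon)\delta+\Pr[\mathrm{Bin}(N,p)>k].
$$

Two choices of these parameters match the upper bounds.

**Theorem 3.5** (Staircase). Fix $\beta\in(0,1)$ with $1/\beta\notin\mathbb Z$. Let $m\to\infty$ with
$$
B=m^{\beta+o(1)},\quad \ln N=m^{o(1)},\quad \sqrt{N\ln m}=o(k),\quad k=o(N),\quad \varepsilon=o(\ln m),\quad e^\varepsilon\delta=o(1).
$$
Then
$$\mathrm{SubOpt}(B)=\big(\lceil1/\beta\rceil+o(1)\big)\frac kN .$$

**Theorem 3.6** (Non-asymptotic rate). Let $m\ge300$, $\varepsilon\le\frac14\ln m$ and $(1+e^\varepsilon)\delta\le\frac18$. Write $B=M\log_2m$, and suppose that $M\ge16(w/\log_2m)^2$. Then, with absolute constants,
$$
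\mathrm{SubOpt}(B)=\Theta\left(\min\left\{1,\ \sqrt{\frac{\ln m}N}+\frac kN\Big(1+\frac{\ln m}{\varepsilon+\ln M}\Big)\right\}\right).
$$
For the lower bound, the condition on $M$ can be weakened to $M\ge16$.

**Remark 3.7.** In the regime of Theorem 3.5, $m^{0.99}$ bits are asymptotically no better than $m^{0.51}$ bits, and approximate unlearning is no better than exact unlearning. Theorem 3.6 gives the exchange rate: up to constants, one unit of $\varepsilon$ is worth a constant factor in memory. When $N\le m^{O(1)}$, its condition on $M$ asks only for room for a constant number of arms.

### 3.3 Extensions

**3.3.1 Data-Independent Requests.** Ye et al. (2026) measure accuracy under requests that do not depend on the rewards. In that spirit, let $\mathrm{SubOpt}^\circ(B)$ be the minimax value when the set of at most $k$ deleted positions is drawn independently of the data. Definition 2.1 is still required for all requests.

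**Theorem 3.8.** Under the assumptions of Theorem 3.5,
$$\mathrm{SubOpt}^\circ(B)=\big(\lceil1/\beta\rceil-1+o(1)\big)\frac kN .$$

Thus exactly one step of the staircase is due to adversarial requests. All the others are due to limited memory.

**3.3.2 A Hard Memory Limit.** The shortlist size has an exponential tail, so the bound in expectation can be made a worst-case bound.

**Theorem 3.9.** For $\delta\in(0,1)$, there is a $(0,\delta)$-UL pair that never stores more than $2ewm^{1/J}\lceil\ln(2/\delta)\rceil$ bits and satisfies the accuracy bound of Theorem 3.2.

**3.3.3 Non-Convex Losses.** Now let $\mathcal A$ be the unit ball of a norm on $\mathbb R^d$. Data points are arbitrary $1$-Lipschitz functions $z:\mathcal A\to[0,1]$. Running Algorithm 1 on a fine net would lose a logarithmic factor. We avoid this by adding noise at every scale.

**Theorem 3.10.** There is an absolute constant $c$ such that, for $d\ge9$, $\varepsilon\le1$, $\delta\le\frac1{32}$ and $B\ge cd\ln^2(2N)$,
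$$
\mathrm{SubOpt}(B)=\Theta\left(\min\left\{1,\ \sqrt{\frac dN}+\frac kN\Big(1+\frac d{\ln(B/d)}\Big)\right\}\right).
$$
The upper bound is attained by a $(0,0)$-UL pair.

**Remark 3.11.** The learner searches a net and takes time exponential in $d$, as global Lipschitz optimization does in general. The unlearner uses $O(kB/d)$ reward evaluations in expectation.

## 4 Conclusion and Future Work

We determined how memory limits the accuracy of unlearning for finite classes and for non-convex Lipschitz losses. In both cases it is optimal to perturb the scores once and roll back only the possible winners, unless $\varepsilon$ is large enough that noise alone suffices.

The leading constant remains open when $k/N$ does not vanish, and within the jumps of the staircase. Definition 2.1 protects the released arm under a fixed request. It would be interesting to find the trade-off when the stored state must also be unlearned, when requests adapt to earlier outputs, or when the output may lie outside the class.

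## A Proofs for Section 3

### A.1 Algorithm and Upper Bounds

Say that $a$ *beats* $a'$ under $X$ if $X(a)>X(a')$, or if $X(a)=X(a')$ and $a<a'$. This is a total order. If $a$ beats $a'$, it still does so after any change that does not decrease $X(a)-X(a')$.

Let $\mathcal S_0=\{a\in\mathcal S:\ell_a<J-1\}$ and $\mathcal S_1=\{a\in\mathcal A:\ell_a=J-1\}$. Then $\mathcal S\subseteq\mathcal S_0\cup\mathcal S_1$.

**Lemma A.1.** For every dataset, every integer $s\ge1$ and $i\in\{0,1\}$, we have $\mathbb E\binom{|\mathcal S_i|}s\le b^s$.

*Proof.* The size of $\mathcal S_1$ is binomial with mean $mb^{-(J-1)}=b$. Hence $\mathbb E\binom{|\mathcal S_1|}s\le b^s/s!$.

For $\mathcal S_0$, fix a set $A$ of $s$ arms and a level vector for which $A\subseteq\mathcal S_0$. Raise the level of each arm in $A$ by one. This gives a valid level vector, and the map is injective. By the definition of $\mathcal S$, every arm in $A$ now beats every arm outside $A$. So $A$ has become the set of the top $s$ arms.

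For $0\le i'\le J-2$ we have $\Pr[\ell_a=i']\le b\Pr[\ell_a=i'+1]$. Therefore
$$
\Pr[A\subseteq\mathcal S_0]\le b^s\Pr[A\text{ is the set of the top }s\text{ arms under }X].
$$
The events on the right are disjoint for different $A$. Summing over $A$ proves the claim. ∎

**Proof of Theorem 3.1.** Lemma A.1 with $s=1$ gives $\mathbb E|\mathcal S|\le2b$. Each stored gap is a multiple of $1/N$ in $[0,k]$, so each entry takes $w$ bits.

Fix $D$, $U$ and the levels. Put $X'=X-Z_U=Z_{D\setminus U}+k\ell$, and let $a$ be the argmax of $X'$. Since $0\le Z_U\le k$, every $a'\ne a$ satisfies
$$
X(a)+k-X(a')\ge X'(a)-X'(a').
$$
Thus $a\in\mathcal S$. On $\mathcal S$, Algorithm 2 maximizes $X'-X(\hat a)$, so it returns $a$.

Training on $D\setminus U$ with the same levels and submitting the empty request also returns $a$. The law of the levels does not depend on the data. The two outputs therefore have the same distribution. ∎

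**Proof of Theorem 3.2.** The noise lies in $[0,(J-1)k]$. For every request and every level vector,
$$
Z_D(\hat a')\ge Z_{D\setminus U}(\hat a')\ge Z_{D\setminus U}(a^*)-(J-1)k\ge Z_D(a^*)-Jk. \tag{1}
$$
Let $\hat\mu$ be the empirical mean on $D$. Since $N\hat\mu-1\le Z_D\le N\hat\mu$, we obtain
$$
\mu(a^*)-\mu(\hat a')\le\big(\mu(a^*)-\hat\mu(a^*)\big)+\frac{Jk+1}N+\max_a\big(\hat\mu(a)-\mu(a)\big). \tag{2}
$$
The right side does not depend on $U$. Its first term has mean zero. By Hoeffding's lemma and the sub-Gaussian maximal inequality, its last term has mean at most $\sqrt{\ln m/(2N)}$. ∎

### A.2 Lower Bounds

**Lemma A.2.** Let $D,\tilde D$ have size $N$, and let $U,\tilde U$ be requests of size at most $k$ with $D\setminus U=\tilde D\setminus\tilde U$. Every $(\varepsilon,\delta)$-UL pair satisfies, for all $E\subseteq\mathcal A$,
$$
\Pr[\pi'(U,T(D))\in E]\le e^{2\varepsilon}\Pr[\pi'(\tilde U,T(\tilde D))\in E]+(1+e^\varepsilon)\delta .
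$$

*Proof.* Apply Definition 2.1 to $(D,U)$, and then in the reverse direction to $(\tilde D,\tilde U)$. The reference run is the same in both. ∎

**Lemma A.3.** Let $\sigma$ be a table of independent uniform elements of $[R]$, and let $T$ be a function of $\sigma$ with values in a prefix-free code. Let $x$ be uniform on $n$ positions of the table, independently of $\sigma$. Then every function $\varphi$ satisfies
$$\Pr[\varphi(x,T)=\sigma(x)]\le\frac{\mathbb E|T|}n+\frac2R .$$

*Proof.* Fix a position $i$. We use the variational inequality $\mathbb E_{Q}f\le\mathrm{KL}(Q\|Q')+\ln\mathbb E_{Q'}e^f$. Take $Q$ to be the law of $(\sigma(i),T)$, take $Q'$ to be the product of its marginals, and let $f=\mathbf 1\{\varphi(i,T)=\sigma(i)\}$. This gives
$$
\Pr[\varphi(i,T)=\sigma(i)]\le I(\sigma(i);T)+\ln\Big(1+\frac{e-1}R\Big)\le I(\sigma(i);T)+\frac2R .
$$
The entries are independent, so $\sum_iI(\sigma(i);T)\le H(T)\le\mathbb E|T|$, with information measured in nats. Average over the $n$ positions. ∎

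**Proof of Theorem 3.4.** Put $v=\frac1{2(K+1)}$ and $q=p/v$. The claim is trivial if $q=1$, so assume $q<1$.

*Step 1: the instance.* Identify $R(LR)^K$ of the arms with tuples
$$a=\big(t_0;(u_1,t_1),\dots,(u_K,t_K)\big),\qquad u_j\in[L],\quad t_j\in[R].$$
We call $u_j$ the option and $t_j$ the tag of block $j$. Any remaining arms always have reward zero, and we assign them the invalid tags $t_j=0$.

Draw the following hidden parameters uniformly:

- a key $\sigma_0\in[R]$;
- a table $\sigma:[K]\times[L]\to[R]$;
- a set $Y\subseteq[K]$ of size $J-1$, together with options $g_j\in[L]$ for $j\in Y$.

The three draws are independent. Let $\nu$ be the law on $\{0,1\}^L$ whose coordinates are independently zero with probability $q$. The distribution $P$ has three kinds of points.

- A *key point* has reward $\mathbf 1\{t_0=\sigma_0\}$. It occurs with probability $p$.
- A *block point* $(j,y)$ has reward $y_{u_j}$. For $j\notin Y$, block $j$ occurs with probability $v$, and $y\sim\nu$. For $j\in Y$, it occurs with probability $v-p=v(1-q)$, and $y\sim\nu(\cdot\mid y_{g_j}=1)$.
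- A *check point* has reward $\mathbf 1\{t_j=\sigma(j,u_j)\text{ for all }j\in[K]\}$. It takes the remaining probability, which is at least $1-p-Kv\ge\frac12$.

An optimal arm has $t_0=\sigma_0$, has $u_j=g_j$ for $j\in Y$, and passes the check. We claim that every arm satisfies
$$
\mu(a^*)-\mu(a)\ge p(1-q)\Big(\mathbf 1\{t_0\ne\sigma_0\}+\sum_{j\in Y}\mathbf 1\{t_j\ne\sigma(j,g_j)\}\Big). \tag{3}
$$
An arm that fails the check, or that always has reward zero, loses at least $\frac12\ge Jp$. For an arm that passes the check, $t_j\ne\sigma(j,g_j)$ implies $u_j\ne g_j$, which loses $(v-p)q=p(1-q)$ in block $j$. A wrong key loses $p$. This proves (3).

Draw $D\sim P^N$, and let $G$ be the event that it contains at most $k$ key points. Then $\Pr[G^c]=\Pr[\mathrm{Bin}(N,p)>k]$. Let $U$ consist of the key points on $G$, and let it be empty otherwise. Write $\hat t_0,\dots,\hat t_K$ for the tags of $\pi'(U,T(D))$.

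*Step 2: the key is lost.* Replace every key point by the zero reward vector, and request the replacements. The new dataset and request are independent of $\sigma_0$, so the resulting key is correct with probability at most $1/R$. On $G$, the retained data are unchanged. Apply Lemma A.2 to each realization in $G$ and average:
$$
\Pr[\hat t_0=\sigma_0]\le\frac{e^{2\varepsilon}}R+(1+e^\varepsilon)\delta+\Pr[G^c]\le\eta. \tag{4}
$$
If $J=1$, then (3) and (4) finish the proof. Assume now that $J\ge2$.

*Step 3: hiding one block.* Choose $j$ uniformly from $Y$. Form $\tilde D$ by replacing each key point of $D$ with an independent block point $(j,y)$, where $y\sim\nu(\cdot\mid y_{g_j}=0)$. Let $\tilde U$ consist of the replacements. On $G$, we have $\tilde D\setminus\tilde U=D\setminus U$.

Given the hidden parameters and $j$, the points of $\tilde D$ are i.i.d. Their measure on block $j$ is
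$$
v(1-q)\,\nu(\cdot\mid y_{g_j}=1)+vq\,\nu(\cdot\mid y_{g_j}=0)=v\,\nu . \tag{5}
$$
Thus block $j$ now looks exactly like a block outside $Y$.

Let $Y'=Y\setminus\{j\}$. Let $\Omega$ consist of

- $Y'$ and $(g_i)_{i\in Y'}$;
- the coins of the learner and the unlearner in the run on $\tilde D$;
- the sequence of points of $\tilde D$, with each block point recorded as $(i,y)$ and each check point recorded only as "check".

By (5), the conditional law of this sequence depends on the hidden parameters and $j$ only through $Y'$ and $(g_i)_{i\in Y'}$. Hence, given $\Omega$, the table $\sigma$ is still uniform. Moreover, $x=(j,g_j)$ is independent of $\sigma$ and uniform on $([K]\setminus Y')\times[L]$. This set has $(K-J+2)L=hL$ elements.

*Step 4: the tag was not stored.* Fix $\Omega$. The memory $T(\tilde D)$ is then a function of $\sigma$. The request $\tilde U$ is a function of $x$, since it consists of exactly the points of block $j$ with $y_{g_j}=0$.

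Let $\tilde t$ be the $j$-th tag of $\pi'(\tilde U,T(\tilde D))$ if $|\tilde U|\le k$, and let $\tilde t=0$ otherwise. Then $\tilde t$ is a function of $(x,T(\tilde D))$. Lemma A.3, averaged over $\Omega$, gives
$$
\Pr[\tilde t=\sigma(j,g_j)]\le\frac B{hL}+\frac2R .
$$
Now apply Lemma A.2 to each realization in $G$, with $E=\{a:t_j=\sigma(j,g_j)\}$. Averaging gives
$$
\Pr[\hat t_j=\sigma(j,g_j)]\le\eta. \tag{6}
$$

Since $j$ is uniform on $Y$, (4) and (6) show that the bracket in (3) has expectation at least $J(1-\eta)$ at the output arm. This expectation averages over the hidden parameters, so some fixed choice of them attains the bound. ∎

**Remark A.4** (Short data points). The points above have long descriptions. When $h=1$ and $2JLp\le1$, points of $O(\log m)$ bits suffice. Keep the key point, and give probability $p$ to each of the following:

- for every $j$ and $u\ne g_j$, a point $(j,u)$ with reward $\mathbf 1\{u_j\ne u\}$;
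- for every $j$ and $u$, a check point with reward $1-\mathbf 1\{u_j=u,\ t_j\ne\sigma(j,u)\}$.

The remaining mass gives reward one to all tuple arms. Then (3) holds with $p$ in place of $p(1-q)$. In Step 3, replace key points by $(j,g_j)$ and record check points by their position $(j',u)$ alone. The rest of the proof is unchanged.

### A.3 Matching the Bounds

**Proof of Theorem 3.5.** Let $J=\lceil1/\beta\rceil$, so that $\frac1J<\beta<\frac1{J-1}$. Since $w=m^{o(1)}$, eventually $B\ge2wm^{1/J}$. Theorem 3.2 gives the upper bound, because $\sqrt{\ln m/N}+1/N=o(k/N)$.

For the lower bound, fix $\zeta>0$ with $\zeta+(J-1)(\beta+2\zeta)<1$. Apply Theorem 3.4 with
$$
h=1,\qquad R=\lceil m^\zeta\rceil,\qquad L=\lceil m^{\beta+\zeta}\rceil,\qquad p=\frac{k-k^{2/3}}N .
$$
Its conditions hold for large $m$, and $2(K+1)p\to0$. The first term of $\eta$ is $m^{-\zeta+o(1)}$, and the second tends to zero by assumption. The third is at most $k^{-1/3}$ by Chebyshev's inequality, and $k\to\infty$. So the bound is $(J-o(1))k/N$. ∎

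**Proof of Theorem 3.6.** *Upper bound.* Take $J=\lceil2\ln m/\ln M\rceil$. Then $2wm^{1/J}\le2w\sqrt M\le B$, and Theorem 3.2 gives the claim when $\varepsilon\le\ln M$.

When $\varepsilon>\ln M$, use the noise algorithm. A request multiplies each weight, and also the normalizer, by a factor in $[e^{-\varepsilon},1]$. The algorithm is therefore $(\varepsilon,0)$-UL. Its output distribution has entropy at most $\ln m$, which gives $\mathbb EZ_D(\hat a)\ge\max_aZ_D(a)-k\ln m/\varepsilon$. Conclude as in (2).

*Lower bound.* Without any deletion, every learner has worst-case sub-optimality $\Omega(\min\{1,\sqrt{\ln m/N}\})$. This is the classical agnostic lower bound for the class of all labelings of $\lfloor\log_2m\rfloor$ points (Devroye et al., 1996, Chapter 14).

For the other term, put
$$\lambda=\varepsilon+\ln M,\qquad R=\lceil16e^{2\varepsilon}\rceil,\qquad J=h=\max\Big\{1,\Big\lfloor\frac{\ln m}{10\lambda}\Big\rfloor\Big\}.$$
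We choose $L$ so that $e^{2\varepsilon}B/(hL)\le\frac18$ and $R(LR)^K\le m$.

- If $J=1$, then $K=0$ and $R\le17\sqrt m\le m$. Any sufficiently large $L$ works.
- If $J\ge2$, take $L=\lceil240\lambda Me^{2\varepsilon}\rceil$. Since $J\ge\ln m/(20\lambda)$, we have $B/h\le30\lambda M$, which gives the first requirement. Since $M\ge16$,
$$LR\le241\cdot17\,\lambda Me^{4\varepsilon}\le2\lambda e^{4\lambda}\le e^{5\lambda}.$$
Hence $R(LR)^K\le(LR)^{2J}\le m$.

Take $p=\min\{\frac k{8N},\frac1{8J}\}$. Then $2(K+1)p\le\frac12$. Markov's inequality gives $\Pr[\mathrm{Bin}(N,p)>k]\le\frac18$, so $\eta\le\frac12$. Theorem 3.4 yields
$$\mathrm{SubOpt}(B)\ge\frac1{32}\min\Big\{1,\frac{Jk}N\Big\}.$$
Finally, $J=\Omega(1+\ln m/\lambda)$. ∎

### A.4 Data-Independent Requests and a Hard Memory Limit

**Proof of Theorem 3.8.** Let $J=\lceil1/\beta\rceil$. Given the deleted positions, the retained data are $N'\ge N-k$ independent draws from $P$. Use the middle inequality of (1), and argue as in (2) on the retained data. The expected sub-optimality is at most
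$$
\frac{(J-1)k}{N-k}+\frac1N+\sqrt{\frac{\ln m}{2(N-k)}}=(J-1+o(1))\frac kN .
$$

For the lower bound, let $P^\circ$ be the distribution $P$ of Step 1 conditioned on not drawing a key point. Under $P^\circ$, the block and check probabilities are divided by $1-p$. So (3) holds with its key term removed.

Draw $D\sim(P^\circ)^N$ and mark each position independently with probability $p$. Request the marked points if there are at most $k$ of them, and request nothing otherwise. This choice of positions is independent of the data.

Replace the marked points as in Step 3. The resulting pair $(\tilde D,\tilde U)$ has exactly the same joint law with the hidden parameters and $j$ as before. Hence (6) holds, and the sub-optimality is at least $(J-1)p(1-q)(1-\eta)$. Use the parameters from the proof of Theorem 3.5. ∎

**Proof of Theorem 3.9.** Let $s=\lceil\ln(2/\delta)\rceil$ and $t=\lceil ebs\rceil$. By Lemma A.1, for $i\in\{0,1\}$,
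$$
\Pr[|\mathcal S_i|\ge t]\le b^s\Big/\binom ts\le(bs/t)^s\le e^{-s}.
$$
Thus $|\mathcal S|\le2ebs$ except with probability at most $\delta$. When the list is longer, store only $\hat a$.

This changes the answer to any request with probability at most $\delta$, and it never changes the answer to the empty request. The modified pair is therefore $(0,\delta)$-UL. The arm $\hat a$ also satisfies $Z_D(\hat a)\ge Z_D(a^*)-Jk$, so (2) still holds. ∎

### A.5 Non-Convex Losses

**Proof of Theorem 3.10.** *Algorithm.* Let $I=\lceil\log_2(2N)\rceil$. For $1\le i\le I$, fix a $2^{-i}$-net $\mathcal N_i\subseteq\mathcal A$ of size at most $(3\cdot2^i)^d$. The algorithm outputs points of $\mathcal N_I$, with a fixed order for ties. For $a\in\mathcal N_I$, let $c_i(a)$ be a fixed nearest point of $\mathcal N_i$. In particular, $c_I(a)=a$.

Define $Z_D$ by rounding rewards down to multiples of $2^{-I}$. For a parameter $M>1$, put
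$$\kappa_i=5k\,2^{-i},\qquad \theta_i=\frac{\ln M}{i(i+1)} .$$
For each $i$ and each $x\in\mathcal N_i$, draw an independent integer $\xi_{i,x}\ge0$ with $\Pr[\xi_{i,x}\ge l]=e^{-\theta_il}$ for integers $l\ge0$. Set
$$
X(a)=Z_D(a)+\sum_{i=1}^I\kappa_i\,\xi_{i,c_i(a)} .
$$
To *promote* $a$ is to raise each of $\xi_{1,c_1(a)},\dots,\xi_{I,c_I(a)}$ by one. Let $\mathcal S$ be the set of arms that are the argmax after their own promotion. Store these arms with their gaps to the current winner, and unlearn by Algorithm 2.

*Exactness.* Suppose that $a$ is the argmax of $X-Z_U$. For $a'\ne a$, let $i$ be the first index with $c_i(a)\ne c_i(a')$. Then $\|a-a'\|\le4\cdot2^{-i}$. For $i=1$ this is the diameter bound, and for $i>1$ it follows from $c_{i-1}(a)=c_{i-1}(a')$. Consequently,
$$
|Z_U(a)-Z_U(a')|\le k\big(4\cdot2^{-i}+2^{-I}\big)\le\kappa_i .
$$
Promoting $a$ increases $X(a)-X(a')$ by at least $\kappa_i$. So after its promotion $a$ beats every $a'$, and $a\in\mathcal S$. Exactness follows as in Theorem 3.1.

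*Memory.* Promotion of a fixed arm is injective on noise vectors. It divides their probability by $\exp(\sum_i\theta_i)\le M$. Hence
$$\Pr[a\in\mathcal S]\le M\Pr[a=\arg\max X],$$
and summing over $a$ gives $\mathbb E|\mathcal S|\le M$.

Each stored gap is a multiple of $2^{-I}$ and is at most $\sum_i\kappa_i\le5k$. An entry therefore takes at most $c_1d\ln(2N)$ bits, for an absolute constant $c_1$. Take $M=\sqrt{B/d}$. If $c\ge c_1^2$, the memory is at most $B$.

*Accuracy.* The noise on any arm lies between $0$ and $\Xi=\sum_i\kappa_i\max_x\xi_{i,x}$. Each $\xi_{i,x}$ is the floor of an exponential variable of rate $\theta_i$. Therefore
$$\mathbb E\max_x\xi_{i,x}\le\frac{1+\ln|\mathcal N_i|}{\theta_i}\le\frac{3di}{\theta_i},$$
and
$$
\mathbb E\,\Xi\le\frac{15kd}{\ln M}\sum_{i\ge1}i^2(i+1)2^{-i}=\frac{480\,kd}{\ln M}.
$$
As in (1), $Z_D(\hat a')\ge\max_{a\in\mathcal N_I}Z_D(a)-k-\Xi$. Rounding and passing to the net cost at most $2\cdot2^{-I}\le1/N$ in mean reward.

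The process $\hat\mu-\mu$ has sub-Gaussian increments at scale $\|a-a'\|/\sqrt N$, and $\mathcal A$ has covering numbers at most $(3/u)^d$ at radius $u\le1$. Dudley's entropy bound (Dudley, 1967) thus gives $\mathbb E\sup_a|\hat\mu(a)-\mu(a)|=O(\sqrt{d/N})$. Together these estimates prove the upper bound.

*Lower bound.* By a volume argument, $\mathcal A$ contains $m=2^d$ points $x_1,\dots,x_m$ at pairwise distance at least $\frac12$. Map a reward vector $z\in[0,1]^m$ to the $1$-Lipschitz function
$$
x\mapsto\max_{a\in[m]}z(a)\big(\tfrac14-\|x-x_a\|\big)_+ .
$$
Map an output $x$ back to the index $a(x)$ of a nearest point $x_a$. Only that index can contribute to the maximum. So the mean reward of $x$ is at most $\mu(a(x))/4$, while the optimal mean reward is $\mu(a^*)/4$.

These two maps preserve both Definition 2.1 and the memory. A pair with sub-optimality $\alpha$ on the ball therefore gives a pair with sub-optimality at most $4\alpha$ on $2^d$ arms. For $c$ large enough we have $B/d\ge16$, and the other conditions of Theorem 3.6 follow from $d\ge9$, $\varepsilon\le1$ and $\delta\le\frac1{32}$. Its lower bound completes the proof. ∎
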